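# Exact rates for a stochastic approximation process with an interval of solutions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider a stochastic approximation process with steps $c/n$ and bounded non-degenerate noise, whose regression function vanishes on an interval $[a,b]$ and has slope $f>0$ to the right of $b$. Under regularity assumptions, we prove that $P(X_n>b)$ is equivalent to a constant times $n^{-\lambda}$ if $cf>1/2$, and to a constant times $(\log n)^{-1/2}$ if $cf=1/2$. The exponent $\lambda\in(0,1/2)$ depends only on $cf$ and solves an explicit equation in Gamma functions. For the recursive estimator of a non-unique quantile, the limit has a real analytic density inside the interval, which blows up like $(b-x)^{2\lambda-1}$ whenever $cf\ne1/2$. A second application concerns a smooth convex set of solutions in $\mathbb R^k$, with isotropic noise.

**AMS Subj. Classification:** 62L20, 60F05, 60J60

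**Key Words:** stochastic approximation, quantile interval, principal eigenvalue, conditional limit law

## 1. Introduction

Let $Z$ be a real random variable with distribution function $F(t)=P(Z<t)$, and let $0<\alpha<1$. We take:

- independent copies $Z_{nj}$ of $Z$, for $n\ge1$ and $1\le j\le m$;
- a bounded random variable $X_1$, independent of them;
- a number $c>0$ and the process
$$X_{n+1}=X_n-\frac cn\big(F_{nm}(X_n)-\alpha\big),\qquad F_{nm}(x)=\frac1m\sum_{j=1}^m 1_{\{Z_{nj}<x\}}.\tag{1}$$

Suppose that $\{F=\alpha\}=[a,b]$ with $a<b$. The sample quantile then oscillates between the two ends of the interval [7]. Bennar and Monnez [1, Theorem 6] proved that the distance from $X_n$ to the interval tends to $0$ almost surely. We ask how likely $X_n$ is to be still outside the interval, and where in the interval its limit $X_\infty$ falls.

One exponent governs both answers. Suppose that $F(b+t)=\alpha+ft+O(t^{1+\delta})$ as $t\downarrow0$, with $f,\delta>0$, and put $\rho=cf$. We obtain the following, where $K_*$ stands for various positive constants and $\lambda=\lambda(\rho)$ is defined in Lemma 1.

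| | $P(X_n>b)$ | atom of $X_\infty$ at $b$ | law of $X_\infty$ at $b-\epsilon$ |
|---|---|---|---|
| $\rho>1/2$ | $\sim K_*n^{-\lambda}$ | no | density $\sim K_*\epsilon^{2\lambda-1}$ |
| $\rho=1/2$ | $\sim K_*(\log n)^{-1/2}$ | no | tail $\sim K_*(\log\frac1\epsilon)^{-1/2}$ |
| $\rho<1/2$ | positive lower limit | yes | density $\sim K_*\epsilon^{2\lambda-1}$ |

The exponent depends on neither $\alpha$ nor $m$. For $\rho=1$, the best choice when the quantile is unique, it solves
$$\Gamma(1-\lambda)^2=\lambda\,\Gamma(\tfrac12-\lambda)^2,\qquad \lambda\approx0.173 .$$
The mean square overshoot is then of order $n^{-1-\lambda}$, instead of the usual $n^{-1}$.

Earlier limit laws concern an isolated root, with a normal limit [14] or a non-normal one [9, 10], or an attracting manifold without boundary [5]. They do not give the probability of a vanishing event such as $\{X_n>b\}$. The closest result is due to Pemantle [12], who found that an urn process can converge to a touchpoint or not according as a one-sided slope is below or above $1/2$. The column on atoms is the analogue of his theorem. To our knowledge, the exponent, the equivalents and the analyticity of the density are new. The idea of obtaining a power law from an eigenvalue in logarithmic time goes back to Breiman [3]. The change of measure by an eigenfunction is classical for quasi-stationary distributions [4].

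Section 2 contains four lemmas and Section 3 two general theorems. These are applied to the process (1) in Section 4 and to a convex set in $\mathbb R^k$ in Section 5.

Throughout, $T_n$ is the $\sigma$-algebra of events before time $n$. The positive constants $C$ and $\eta$ may change from line to line and do not depend on $n$. The constants $K_0,K_1,\dots$ belong to $(0,\infty)$; they may depend on the initial value and are not explicit.

## 2. Lemmas

Let $\rho>0$ and $\beta=2\rho-1$. Define
$$\mu(u)=\frac u2-\rho u^+,\qquad L\psi=\tfrac12\psi''+\mu\psi',\qquad w(u)=\exp\Big(2\int_0^u\mu\Big).$$
Thus $w(u)=e^{u^2/2}$ for $u\le0$ and $w(u)=e^{-\beta u^2/2}$ for $u\ge0$.

For $x>-1/2$ put $G(x)=\Gamma(x+\frac12)/\Gamma(x)$, with $G(0)=0$. For $\kappa<1$ and $z\ge0$ put
$$H_\kappa(z)=\frac1{\Gamma(1-\kappa)}\int_0^\infty t^{-\kappa}(z+t)e^{-zt-t^2/2}\,dt>0 .$$
This is $e^{z^2/4}$ times the parabolic cylinder function $D_\kappa(z)$. We use the following properties [11, Ch. 12]:
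$$H_\kappa''-zH_\kappa'+\kappa H_\kappa=0,\quad H_\kappa'=\kappa H_{\kappa-1},\quad H_\kappa(z)\underset{+\infty}\sim z^\kappa,\quad \frac{H_\kappa'(0)}{H_\kappa(0)}=-\sqrt2\,G\big(-\tfrac\kappa2\big).$$

**Lemma 1** *Let $\rho\ne1/2$. Put $\iota=0$ if $\rho>1/2$ and $\iota=1/2$ if $\rho<1/2$. The equation*
$$G\big(\tfrac12-\lambda\big)+\sqrt{|\beta|}\;G\Big(\iota-\frac\lambda{|\beta|}\Big)=0\tag{2}$$
*has a unique root $\lambda=\lambda(\rho)$ with $0<\lambda<\min(\frac12,(\iota+\frac12)|\beta|)$. Let $h$ be defined by*
$$\begin{cases}e^{-u^2/2}H_{2\lambda-1}(-u)&u\le0,\\ H_{2\lambda/\beta}(\sqrt\beta\,u)&u\ge0,\ \beta>0,\\ e^{-|\beta|u^2/2}H_{2\lambda/|\beta|-1}(\sqrt{|\beta|}\,u)&u\ge0,\ \beta<0,\end{cases}$$
*each piece being divided by its value at $0$. Then $h$ is positive and of class $C^2$, $h''$ is locally Lipschitz, and $Lh=-\lambda h$.*

**Proof.** The function $G$ increases on $(0,\infty)$, because $\Gamma'/\Gamma$ increases. As $G(x)=x/G(x+\frac12)$, it also increases on $(-\frac12,0]$, from $-\infty$ to $0$.

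The left side of (2) is therefore decreasing in $\lambda$, and it is positive at $0$. At the upper end of the stated interval, either the second term tends to $-\infty$, or the first tends to $0$ and the second has a negative limit. This gives the root.

Substitution shows that each piece solves $Lh=-\lambda h$. Moreover
$$h'(0-)=\sqrt2\,G(\tfrac12-\lambda),\qquad h'(0+)=-\sqrt{2|\beta|}\,G(\iota-\lambda/|\beta|).$$
These are equal by (2). The remaining regularity follows from $h''=-2\mu h'-2\lambda h$. ∎

Remark that $h^2w$ is integrable and that $h'/h$ has at most linear growth. Equation (2) also shows that $\lambda\to0$ as $\rho\to1/2$, and that $\lambda\to1/2$ as $\rho\to0$ or $\rho\to\infty$.

Now let $(X_n)$ be any real process adapted to $(T_n)$, not necessarily Markov. Write
$$X_{n+1}=X_n-\frac{Y_n}n,\qquad U_n=\frac{\sqrt n\,X_n}\sigma .$$
The end of the interval is here placed at $0$. Suppose, for some $A,\sigma>0$ and $0<\delta\le1$:

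(H1) $|X_1|\le A$ and $|Y_n|\le A$.

(H2a) $|E[Y_n\mid T_n]-\rho X_n^+|\le A(|X_n|^{1+\delta}+1/n)$.

(H2b) $|E[Y_n^2\mid T_n]-\sigma^2|\le A(|X_n|^\delta+1/n)$.

(H3) For every $\epsilon>0$, there is $\eta>0$ such that $E[Y_n\mid T_n]\ge\eta$ on $\{X_n\ge\epsilon\}$ for $n\ge1/\eta$.

(H4) $P(|U_n|\le1)>0$ for infinitely many $n$.

These assumptions are in force until the end of Section 3. By H1, $|X_n|\le C(1+\log n)$, and it is enough to check H2a, b for small $|X_n|$ and large $n$. Put $\tau=\delta/4$ and
$$\epsilon_n=|X_n|^\delta+n^{-1/2}\le Cn^{-2\tau}(1+|U_n|).$$
For $\psi$ of class $C^2$ with $\psi''$ locally Lipschitz, put
$$\|\psi\|_u=\operatorname*{ess\,sup}_{|v-u|\le1}\big\{(1+|u|)|\psi'(v)|+|\psi''(v)|+|\psi'''(v)|\big\}.$$

**Lemma 2** *There are $C$ and $n_0$, not depending on $\psi$, such that for $n\ge n_0$*
$$\Big|E[\psi(U_{n+1})\mid T_n]-\psi(U_n)-\frac1nL\psi(U_n)\Big|\le\frac Cn\,\epsilon_n\|\psi\|_{U_n}.$$

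**Proof.** The increment
$$\Delta_n=U_{n+1}-U_n=\big(\sqrt{1+1/n}-1\big)U_n-\frac{\sqrt{n+1}}{\sigma n}Y_n$$
satisfies $|\Delta_n|\le1$ for large $n$. On $\{|X_n|\le1\}$, H1 and H2a, b give
$$|\Delta_n|\le\frac C{\sqrt n},\quad nE[\Delta_n\mid T_n]=\mu(U_n)+O\big(\epsilon_n(1+|U_n|)\big),\quad nE[\Delta_n^2\mid T_n]=1+O(\epsilon_n).\tag{3}$$
The inequality follows there from Taylor's formula.

On $\{|X_n|>1\}$ we have $\epsilon_n\ge1$ and $|\Delta_n|\le C|U_n|/n$. So $|\psi(U_{n+1})-\psi(U_n)|$ and $|L\psi(U_n)|/n$ are each at most $C\|\psi\|_{U_n}/n$. ∎

To show that limits are positive, we shall restart the estimates at a late time. The pair $(\tilde P,N)$ denotes either $(P,n_0)$, or $(P(\,\cdot\mid|U_N|\le1),N)$ with $N\ge n_0$ and $P(|U_N|\le1)>0$. In both cases $|U_N|\le C$. Constants never depend on $N$, and $n_0$ is enlarged when necessary.

**Lemma 3** *For all $\epsilon,k>0$, we have $\tilde P(X_n>\epsilon)\le Cn^{-k}$ for $n\ge N$.*

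**Proof.** Let $\xi_i=Y_i-E[Y_i\mid T_i]$, and let $\eta$ correspond to $\epsilon/2$ in H3. Choose $j_0\ge1/\eta$ so large that $A/j_0\le\epsilon/4$, and that $X_N\le\epsilon/2$ whenever $N\ge j_0$. Suppose $n>j_0$ and $X_n>\epsilon$.

If there is a last $j\in[\max(N,j_0),n)$ with $X_j\le\epsilon/2$, then $X_{j+1}\le3\epsilon/4$, and
$$-\sum_{j<i<n}\frac{\xi_i}i\ge\frac\epsilon4+\eta\log\frac n{j+1}.$$
By Azuma's inequality, this has probability at most
$$\exp\Big(-\frac j{8A^2}\Big(\frac\epsilon4+\eta\log\frac n{j+1}\Big)^2\Big).$$
Separating $j\ge\sqrt n$ from $j<\sqrt n$, we see that the sum over $j$ is $O(n^{-k})$.

If there is no such $j$, then $N<j_0$ and $-\sum_{j_0\le i<n}\xi_i/i\ge\eta\log(n/j_0)-C$. This also has probability $O(n^{-k})$. ∎

For $\rho\ne1/2$, take any $q\ge4$ with $q|\beta|\ge4$. Let $V$ be a smooth positive function equal to $|u|^{-q}$ for $u\le-1$ and to $u^{q\operatorname{sgn}\beta}$ for $u\ge1$.

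**Lemma 4** *If $\rho\ne1/2$, then $E\,V(U_n)=O(n^{-\lambda})$, and $n^\lambda E\,h(U_n)$ has a limit $\ell\in(0,\infty)$.*

**Proof.** The ratio $LV/V$ tends to $-q/2$ at $-\infty$ and to $-q|\beta|/2$ at $+\infty$. Hence $LV\le-\frac32V+C1_{[-R,R]}$ for some $R\ge1$. Also $\|V\|_u\le CV(u)$. By Lemma 2, for $r$ small and $n\ge n_0$,
$$E[V(U_{n+1})\mid T_n]\le\Big(1-\frac1n\Big)V(U_n)+\frac Cn1_{\{|U_n|\le R\}}+\frac Cn\epsilon_nV(U_n)1_{\{|X_n|>r\}}.\tag{4}$$
The last term is at most $Cn^{-3}\log n$, except when $\beta>0$ and $X_n>r$. There it is bounded by a power of $n$, and Lemma 3 applies.

Put $v_n=\tilde E\,V(U_n)$ and $y_n=\tilde E\,h(U_n)$. Since $1_{[-R,R]}\le Ch$,
$$v_{n+1}\le(1-1/n)v_n+Cy_n/n+Cn^{-2}.\tag{5}$$
Since $(1+|u|)\|h\|_u\le CV(u)$, Lemma 2 also gives
$$|y_{n+1}-(1-\lambda/n)y_n|\le Cn^{-1-2\tau}v_n.\tag{6}$$
Then $z_n=y_n+n^{-\tau}v_n$ satisfies
$$z_{n+1}\le\big(1-\lambda/n+Cn^{-1-\tau}\big)z_n+Cn^{-2}.$$
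As $z_N\le C$, we obtain $y_n\le z_n\le C(N/n)^\lambda$. Multiplying (5) by $n$ and summing gives $v_n\le C(N/n)^\lambda$. Returning to (6),
$$|(n+1)^\lambda y_{n+1}-n^\lambda y_n|\le CN^\lambda n^{-1-2\tau}.$$
So $n^\lambda y_n$ converges, to a limit at least $N^\lambda(y_N-CN^{-2\tau})$. The choice $\tilde P=P$ gives the bound on $E\,V(U_n)$ and the existence of $\ell$.

Under the conditional probability, $y_N\ge\min_{[-1,1]}h$. By H4 we can take $N$ so large that the conditional limit is positive. As $h>0$, it follows that $\ell>0$. ∎

## 3. Theorems on the exact rate

**Theorem 5** *Assume H1–H4 and $\rho\ne1/2$. There is a constant $K_1$ such that*
$$n^\lambda E\,\phi(U_n)\longrightarrow K_1\int\phi\,h\,w\,du$$
*for every locally bounded, almost everywhere continuous Borel function $\phi$ which is $o(V)$ at $\pm\infty$ for some choice of $q$. In particular, if $\rho>1/2$, then for every $s\ge0$*
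$$E[X_n^s\,;X_n>0]\sim K_1\sigma^s\Big(\int_0^\infty u^shw\,du\Big)n^{-\lambda-s/2},$$
*and the law of $U_n$ given $X_n>0$ converges to the law with density proportional to $e^{-\beta u^2/2}H_{2\lambda/\beta}(\sqrt\beta\,u)$ on $(0,\infty)$.*

The proof relies on two classical results.

(D1) [6, Ch. 7, Theorem 4.1] Consider a sequence of adapted processes $(U_n)_{n\ge k}$, $k\to\infty$, with $U_k\to u$ in probability. Suppose that, uniformly on every set $\{|U_n|\le R\}$, the increments satisfy $\Delta_n\to0$, $nE[\Delta_n\mid T_n]-\mu(U_n)\to0$ and $nE[\Delta_n^2\mid T_n]\to1$. If $\mu$ is Lipschitz, then $(U_{\lfloor ke^t\rfloor})_{t\ge0}$ converges in law to the diffusion with generator $L$ started at $u$.

(D2) [8, Ch. 23] Let $\tilde\mu$ be locally Lipschitz, with $\exp(2\int_0^u\tilde\mu)$ integrable on $\mathbb R$. From every starting point, the diffusion with drift $\tilde\mu$ and unit diffusion coefficient converges in law to the probability with density proportional to that function.

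**Proof.** Define measures by $\nu_n(g)=\ell^{-1}n^\lambda E[(gh)(U_n)]$. By Lemma 4 their masses tend to $1$, and they are tight because $V/h\to\infty$ at $\pm\infty$. Let $\nu$ be the probability with density proportional to $h^2w$. We show that $\nu_n\to\nu$.

Let $P_t$ and $Q_t$ be the semigroups of the diffusions with drifts $\mu$ and $\mu+h'/h$. Both drifts are locally Lipschitz with linear growth. By Girsanov's theorem and Lemma 1,
$$P_t(gh)=e^{-\lambda t}h\,Q_tg .$$
Fix $g\ge0$ of class $C^1$ with compact support. By D2, $Q_tg\to\nu(g)$ pointwise. The convergence is locally uniform, because $Q_t$ preserves monotonicity and $g$ is a difference of two bounded continuous increasing functions.

Fix $t$ and $R$, and put $k=\lceil ne^{-t}\rceil$. We claim that
$$E[(gh)(U_n)\mid T_k]-P_t(gh)(U_k)\to0\quad\text{uniformly on }\{|U_k|\le R\}.$$
Otherwise, along a subsequence, there are events of $T_k$ of positive probability on which $U_k$ tends uniformly to a point, while this difference keeps one sign and stays away from $0$. Conditioning on these events contradicts D1, whose assumptions hold by (3).

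Since $k^\lambda P(|U_k|\le R)$ is bounded, the claim gives
$$\nu_n(g)\ge\int_{[-R,R]}Q_tg\,d\nu_k-o(1).$$
Let $n$, then $t$, then $R$ tend to infinity. We obtain $\liminf\nu_n(g)\ge\nu(g)$. Every limit point of $(\nu_n)$ is thus a probability dominating $\nu$, and so equals $\nu$.

This proves the theorem for $\phi$ with compact support, with $K_1=\ell/\int h^2w$. The bound $n^\lambda E\,V(U_n)\le C$ extends it to $\phi=o(V)$. For the last assertions, take $q>s$. ∎

We turn to the critical value. Let $W$ be a smooth positive function equal to $u^{-4}$ for $u\le-1$ and to $e^{-u}$ for $u\ge1$.

**Theorem 6** *Assume H1–H4 and $\rho=1/2$. Then $P(X_n>0)\sim K_0(\log n)^{-1/2}$ and $E\,W(U_n)=o((\log n)^{-1/2})$.*

**Proof.** *Step 1: the errors are summable.* Here let $V$ be smooth and positive, equal to $1$ for $u\le-1$ and to $u^2$ for $u\ge1$. Then $LV\le C$, $\|V\|_u\le CV(u)$, and $\|V\|_u=0$ for $u\le-2$. As in (4) and (5), with $r$ small enough, $v_n=\tilde E\,V(U_n)$ satisfies $v_{n+1}\le(1+\tau/n)v_n+C/n$. Hence $v_n\le Cn^\tau$. By Lemma 2, if $(1+|u|)\|\psi\|_u\le MV(u)$ for all $u$, then
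$$\tilde E\psi(U_{n+1})-\tilde E\psi(U_n)=\frac1n\tilde E\,L\psi(U_n)+O(Mn^{-1-\tau}).\tag{7}$$

Let $\chi(u)=\int_{-\infty}^u1/w$. Then $L\chi=0$, and $\chi'$ equals $e^{-u^2/2}$ on $\mathbb R^-$ and $1$ on $\mathbb R^+$. By (7), $\tilde E\chi(U_n)$ converges to a limit within $CN^{-\tau}$ of $\tilde E\chi(U_N)$. As in Lemma 4, H4 gives $E\chi(U_n)\to\ell\in(0,\infty)$.

*Step 2: a Tauberian argument.* For $0<t\le1$ put $\theta=t^2/2$ and $\psi_t=1-e^{-t\chi}$. Then
$$L\psi_t=-\theta\chi'^2e^{-t\chi},$$
and (7) applies to $\psi_t$ with $M=Ct$. Let $y_n=E\psi_1(U_n)$ and $e_n=E\,W(U_n)$. By (7), $y_n+Cn^{-\tau}$ is non-increasing for a suitable $C$.

Since $LW\le-W+C\chi'^2e^{-\chi}$, applying (7) to $W$ and $\psi_1$ gives
$$e_{n+1}\le(1-1/n)e_n+C(y_n-y_{n+1})+O(n^{-1-\tau}).\tag{8}$$
Summation shows that $\sum e_n/n<\infty$.

Next, $(\theta-L)\psi_t=\theta\big(1-(1-\chi'^2)e^{-t\chi}\big)$. The last factor differs from $\psi_1$ by at most $CW$, uniformly in $t$. Summing the increments of $n^{-\theta}E\psi_t(U_n)$ from a fixed time $n_1\ge n_0$, we obtain
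$$n_1^{-\theta}E\psi_t(U_{n_1})=\theta\sum_{n\ge n_1}n^{-1-\theta}y_n+O(\theta)+O(tn_1^{-\tau}).$$
Divide by $t$, let $t\to0$, and then let $n_1\to\infty$. This yields
$$\sum_n n^{-1-\theta}y_n\sim\ell\sqrt{2/\theta}\qquad(\theta\to0).$$
Karamata's Tauberian theorem and the monotone density theorem [2, Theorems 1.7.1 and 1.7.2], in the variable $\log n$, give $y_n\sim\ell\sqrt{2/(\pi\log n)}$.

*Step 3: removing the smoothing.* Multiply (8) by $n$ and sum. Since $(y_n)$ is slowly varying,
$$ne_{n+1}\le C\Big(\sum_{k\le n}y_k-ny_{n+1}\Big)+O(n^{1-\tau})=o(ny_n).$$
So $e_n=o(y_n)$. We conclude from $|1_{(0,\infty)}-\psi_1|\le CW$. ∎

## 4. Application to a non-unique quantile

We return to the process (1), with $\{F=\alpha\}=[a,b]$ and $a<b$. Put $\sigma^2=c^2\alpha(1-\alpha)/m$.

The Robbins–Siegmund lemma [13] shows that $(X_n-a)^2$ and $(X_n-b)^2$ converge almost surely. By subtraction $X_n$ has a limit $X_\infty$, which lies in $[a,b]$ by [1, Theorem 6].

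Let the $\zeta_k$ be independent, with the law of $\alpha-\mathrm{Bin}(m,\alpha)/m$, and put $\Sigma_n=c\sum_{k\ge n}\zeta_k/k$. This is a tail of a random harmonic series (see [15] for the case of random signs). Denote by $\gamma$ the standard normal density.

**Lemma 7** *$\Sigma_n$ has a density $g_n$, which is holomorphic in a strip $|\operatorname{Im}z|<\eta$ not depending on $n$. For real $x,y$ with $|y|<\eta$:*

*(a) $|g_n(x+iy)|\le C\sqrt n\exp(-\eta n\min(x^2,|x|)+Cny^2)$;*

*(b) $|g_n^{(j)}(x)|\le Cn^{(j+1)/2}e^{-\eta\sqrt n|x|}$ for $j=1,2$;*

*(c) $\sigma^2n^{-1}g_n'(\sigma x/\sqrt n)\to\gamma'(x)$ uniformly in $x$.*

**Proof.** We have $|Ee^{(s+it)\zeta_1}|\le e^{s^2/2}$ for all real $s,t$. By Taylor's formula, this improves to $e^{s^2/2-\eta t^2}$ when $|s|,|t|\le t_0$, for some $t_0>0$. Use the second bound for $k\ge\max(n,c|t|/t_0)$. For $|s|\le t_0n/c$ we get
$$|Ee^{(s+it)\Sigma_n}|\le\exp\Big(\frac{Cs^2}n-\frac{\eta t^2}{\max(n,|t|)}\Big).$$
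Fourier inversion gives
$$g_n(z)=\frac1{2\pi}\int Ee^{(s+it)\Sigma_n}\,e^{-(s+it)z}\,dt,$$
and the integral is holomorphic in a fixed strip.

Give $s$ the sign of $x$. Take $|s|$ to be a small multiple of $n\min(|x|,1)$ for (a), and of $\sqrt n$ for (b). For (c), take $s=0$ and use dominated convergence, since $Ee^{it\sqrt n\Sigma_n}\to e^{-\sigma^2t^2/2}$. ∎

The next theorem needs no regularity of $F$ outside $[a,b]$.

**Theorem 8** *The restriction to $(a,b)$ of the law of $X_\infty$ has a real analytic density $p$.*

**Proof.** Put $B_j(x)=\binom mjx^j(1-x)^{m-j}$ and
$$J_n(y,x)=\sum_{j=0}^m\big[B_j(F(x))-B_j(\alpha)\big]\,g_{n+1}\Big(y-x+\frac cn\Big(\frac jm-\alpha\Big)\Big).$$
Then $J_n(y,x)=0$ for $x\in[a,b]$.

Let $\psi$ be continuous with compact support in $(a,b)$, and put $\Psi_n(x)=E\psi(x+\Sigma_n)$. Then $E\Psi_n(X_n)\to E\psi(X_\infty)$, and
$$E[\Psi_{n+1}(X_{n+1})\mid T_n]-\Psi_n(X_n)=\int\psi(y)J_n(y,X_n)\,dy .$$
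Let $y$ range over a small complex neighbourhood of a compact subset of $(a,b)$. By Lemma 7(a), $\sup_x|J_n(y,x)|\le Ce^{-\eta n}$ there. We may therefore sum over $n$ under the integral, which gives the density
$$p(y)=E\,g_1(y-X_1)+\sum_{n\ge1}E\,J_n(y,X_n).\tag{9}$$
This is a normally convergent series of holomorphic functions. ∎

Suppose now:

(H5) $F(b+t)=\alpha+ft+O(t^{1+\delta})$ as $t\downarrow0$, with $f>0$ and $0<\delta\le1$.

**Theorem 9** *Assume H5, and put $\rho=cf$ and, when $\rho\neq1/2$, $\lambda=\lambda(\rho)$.*

*(i) If $\rho\ne1/2$, then $p(b-\epsilon)\sim K_2\,\epsilon^{2\lambda-1}$ as $\epsilon\downarrow0$.*

*(ii) If $\rho>1/2$, then $P(X_\infty=b)=0$,*
$$P(X_n>b)\sim K_3n^{-\lambda},\qquad E\big[((X_n-b)^+)^2\big]\sim K_4n^{-1-\lambda},$$
*and $P(\sup_{k\ge n}X_k>b)$ is of exact order $n^{-\lambda}$.*

*(iii) If $\rho=1/2$, then $P(X_n>b)\sim K_0(\log n)^{-1/2}$ and $P(X_\infty>b-\epsilon)\sim K_0(2\log\frac1\epsilon)^{-1/2}$.*

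*(iv) If $\rho<1/2$, then with positive probability $X_n>b$ for all large $n$. In particular $P(X_\infty=b)>0$.*

The end $a$ is treated in the same way, with its own slope.

**Proof.** We apply Section 3 to $X_n-b$, so that $U_n=\sqrt n(X_n-b)/\sigma$. Assumptions H1–H3 follow from H5 and the binomial mean and variance.

For H4, let $0<F(x_0)<1$. If $X_n\le x_0$, the step $+c\alpha/n$ has conditional probability at least $(1-F(x_0))^m$. If $X_n>x_0$, the step $-c(1-\alpha)/n$ has conditional probability at least $F(x_0)^m$. A path making these steps crosses $x_0$ again and again, so
$$P(|X_{n+1}-x_0|\le c/n)>0\quad\text{for infinitely many }n.\tag{10}$$
The choice $x_0=b$ gives H4.

(i) In (9), the first term and the contribution of $\{X_n<a\}$ are bounded as $y\uparrow b$, by Lemma 7(a).

For $x>b$, expand $g_{n+1}$ around $y-x$. The coefficients $B_j(F(x))-B_j(\alpha)$ have sum $0$, their sum against $j/m$ is $F(x)-\alpha$, and the sum of their absolute values is at most $2m(F(x)-\alpha)$. By Lemma 7(b),
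$$J_n(y,x)=\frac cn(F(x)-\alpha)\Big[g_{n+1}'(y-x)+O\big(\sqrt n\,e^{-\eta\sqrt n|y-x|}\big)\Big].$$
For $s\ge0$ put
$$\phi_n(s,u)=\sqrt n\,J_n\Big(b-\frac{\sigma s}{\sqrt n},\,b+\frac{\sigma u}{\sqrt n}\Big)1_{\{u>0\}}.$$
By H5 and Lemma 7(b, c), we have $|\phi_n(s,u)|\le Cu^+e^{-\eta(s+u)}$, and locally uniformly
$$\phi_n(s,u)\to\phi(s,u)=\frac\rho\sigma\,u^+(s+u)\gamma(s+u).$$

Let $\Theta_n(s)=n^\lambda E\phi_n(s,U_n)$. Lemma 4 gives $|\Theta_n(s)|\le Ce^{-\eta s}$. Lemma 4 and Theorem 5 show that, if $s_n\to s$,
$$\Theta_n(s_n)\to\Theta(s)=K_1\int_0^\infty\phi(s,u)h(u)w(u)\,du>0 .$$
Now (9) reads
$$p(b-\sigma\epsilon)=O(1)+\sum_{n\ge1}n^{-1/2-\lambda}\,\Theta_n(\epsilon\sqrt n).$$
Write the sum as an integral over $t>0$, with $n=\lceil t/\epsilon^2\rceil$. Since $\lambda<1/2$, dominated convergence gives
$$\epsilon^{1-2\lambda}p(b-\sigma\epsilon)\to\int_0^\infty t^{-1/2-\lambda}\Theta(\sqrt t)\,dt\in(0,\infty).$$

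(ii), (iii) The equivalents concerning $X_n$ come from Theorems 5 and 6. For the other assertions, put
$$S_n=c\sup_{k\ge n}\Big|\sum_{i=n}^k\frac{F_{im}(X_i)-F(X_i)}i\Big|.$$
Azuma's maximal inequality gives $P(S_n>x\mid T_n)\le2e^{-\eta nx^2}$.

The drift is non-positive above $a$ and non-negative below $b$. Considering the last passage below $a$, or above $b$, we find for $k\ge n$
$$\min(X_n,b)-2S_n-\frac cn\le X_k\le\max(X_n,a)+2S_n+\frac cn .\tag{11}$$
The upper bound implies
$$P\Big(\sup_{k\ge n}X_k\ge b-\frac\sigma{\sqrt n}\Big)\le P(X_n>b)+CE\big[e^{-\eta U_n^2};U_n\le0\big]+Ce^{-\eta n}.\tag{12}$$
If $\rho>1/2$, the right side is $O(n^{-\lambda})$ by Lemma 4. This completes (ii).

If $\rho=1/2$, the right side of (12) is equivalent to $K_0(\log n)^{-1/2}$ by Theorem 6. Taking $n=\lfloor\sigma^2/\epsilon^2\rfloor$ gives the upper estimate in (iii). For the lower one, take $n=\lceil\epsilon^{-2}\log\frac1\epsilon\rceil$. By (11), $P(X_\infty>b-\epsilon\mid T_n)\to1$ uniformly on $\{X_n>b\}$.

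(iv) By (4), on $\{U_n>R\}$ we have $E[V(U_{n+1})\mid T_n]\le V(U_n)+Cn^{-2}$. Thus $V(U_n)+C\sum_{k\ge n}k^{-2}$, stopped when first $U_n\le R$, is a non-negative supermartingale. At that time $V(U_n)\ge\min_{[R-1,R]}V>0$.

Apply (10) with some $x_0>b$. For arbitrarily large $N$, there is an event of $T_N$ of positive probability on which $X_N-b\ge(x_0-b)/2$. Started there, the supermartingale has initial value $O(1/N)$. For large $N$, the maximal inequality shows that $U_n>R$ for all $n\ge N$ with positive probability. On this event $X_\infty=b$. ∎

## 5. Application to a convex set of solutions in $\mathbb R^k$

Let $K$ be a compact convex subset of $\mathbb R^k$ and $\Pi$ the projection on $K$. Let $B$ be a second compact convex set, with projection $\Pi_B$. Starting from $X_1\in K$, define
$$X_{n+1}=\Pi\Big(X_n-\frac cn\big(X_n-\Pi_BX_n+R_n\big)\Big).$$
This is a projected process of the type studied in [1], and its set of solutions is $B$. Suppose:

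(H6a) $B$ has non-empty interior and a $C^2$ boundary, and lies in the interior of $K$.

(H6b) The $R_n$ are independent, identically distributed, bounded and centred, with identity covariance, and are independent of $X_1$.

**Theorem 10** *Assume H6a, b. If $c>1/2$, then*
$$P(X_n\notin B)\sim K_5\,n^{-\lambda(c)},\qquad E\,d^2(X_n,B)\sim K_6\,n^{-1-\lambda(c)}.$$
*If $c=1/2$, then $P(X_n\notin B)\sim K_7(\log n)^{-1/2}$.*

The exponent therefore depends neither on the dimension nor on the shape of $B$.

**Proof.** Let $D$ be the signed distance to $\partial B$, positive outside $B$. It is convex and $1$-Lipschitz, and has a unit subgradient at every point. Near $\partial B$ it is of class $C^2$, with $x-\Pi_Bx=D(x)^+\nabla D(x)$.

We apply Section 3 to the process $D(X_n)$, with $Y_n=n(D(X_n)-D(X_{n+1}))$. H1 is clear. For $X_n$ near $\partial B$ and large $n$, the projection $\Pi$ is inactive and
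$$Y_n=cD(X_n)^++c\langle\nabla D(X_n),R_n\rangle+O(1/n).\tag{13}$$
So H2a, b hold with $\rho=\sigma=c$ and $\delta=1$.

Since $\Pi_BX_n\in K$,
$$D(X_{n+1})\le\big\|(1-c/n)(X_n-\Pi_BX_n)-(c/n)R_n\big\|.$$
On $\{D(X_n)\ge\epsilon\}$ and for large $n$, Jensen's inequality gives $E[D(X_{n+1})\mid T_n]\le(1-c/n)D(X_n)+Cn^{-2}$. This is H3.

By H6b, there is $\eta>0$ such that $P(\langle e,R_n\rangle\ge\eta)\ge\eta$ for every unit vector $e$. For large $n$ and a smaller $\eta$, it follows that with conditional probability at least $\eta$:

- $D$ increases by at least $\eta/n$ if $X_n\in B$, by the subgradient inequality;
- $D$ decreases by at least $\eta/n$ if $X_n\notin B$, by (13) near $\partial B$ and by H1 and H3 elsewhere.

As in (10), $D(X_n)$ can thus cross $0$ at arbitrarily late times, which gives H4. Theorems 5 and 6 complete the proof. ∎

## References

[1] A. Bennar, J.-M. Monnez, Almost sure convergence of a stochastic approximation process in a convex set, hal-00359142.

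[2] N. H. Bingham, C. M. Goldie, J. L. Teugels, *Regular Variation*, Cambridge University Press (1987).

[3] L. Breiman, First exit times from a square root boundary, *Proc. Fifth Berkeley Symp. Math. Statist. Probab.*, Vol. II, Part 2 (1967), 9–16.

[4] P. Collet, S. Martínez, J. San Martín, *Quasi-Stationary Distributions*, Springer (2013).

[5] S. Dereich, S. Kassing, Central limit theorems for stochastic gradient descent with averaging for stable manifolds, *Electron. J. Probab.* 28 (2023).

[6] S. N. Ethier, T. G. Kurtz, *Markov Processes: Characterization and Convergence*, Wiley (1986).

[7] D. Feldman, H. G. Tucker, Estimation of non-unique quantiles, *Ann. Math. Statist.* 37 (1966), 451–457.

[8] O. Kallenberg, *Foundations of Modern Probability*, 2nd ed., Springer (2002).

[9] Y. M. Kaniovski, G. Ch. Pflug, Non-standard limit theorems for urn models and stochastic approximation procedures, *Stochastic Models* 11 (1995), 79–102.

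[10] G. D. Kersting, A weak convergence theorem with application to the Robbins–Monro process, *Ann. Probab.* 6 (1978), 1015–1025.

[11] F. W. J. Olver et al. (eds.), *NIST Handbook of Mathematical Functions*, Cambridge University Press (2010).

[12] R. Pemantle, When are touchpoints limits for generalized Pólya urns?, *Proc. Amer. Math. Soc.* 113 (1991), 235–243.

[13] H. Robbins, D. Siegmund, A convergence theorem for non negative almost supermartingales and some applications, in *Optimizing Methods in Statistics*, Academic Press (1971), 233–257.

[14] J. Sacks, Asymptotic distribution of stochastic approximation procedures, *Ann. Math. Statist.* 29 (1958), 373–405.

[15] B. Schmuland, Random harmonic series, *Amer. Math. Monthly* 110 (2003), 407–416.
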